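\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{xspace}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\NC{\textbf{(NC)}\xspace}
\newcommand\R{\mathbb{R}}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\Id{\mathrm{Id}}
\newcommand\ens[1]{\left\{#1\right\}}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\pt[1]{\frac{\partial #1}{\partial t}}
\newcommand\px[1]{\frac{\partial #1}{\partial x}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
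\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand\cV{\mathcal{V}}
\renewcommand\epsilon{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}

\title{Minimal control time of 1D first-order linear hyperbolic systems with arbitrary row rank deficient boundary coupling matrix and generic internal coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the minimal null control time of one-dimensional linear strictly hyperbolic systems, controlled from one side, whose boundary coupling matrix is row rank deficient.
We bound this time by a quantity computed from an ordinary differential equation.
We then find all the speeds and boundary matrices for which the bound is exact for every bounded internal coupling; they include the row rank deficient matrices recently treated by Hu, Olive and Xin.
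For an arbitrary row rank deficient boundary matrix, we prove that the bound is exact for a Baire generic bounded coupling, also when the off-diagonal part of each column is required to vanish on a prescribed interval adjacent to the uncontrolled end.
For these generic couplings the minimal time is given by a closed formula, and the system is null controllable in that time itself.
\end{abstract}

\noindent\textbf{Keywords.} Hyperbolic systems; Minimal control time; Null controllability; Generic coupling

\vspace{0.2cm}
\noindent\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05

\tableofcontents

\section{Introduction and main results}

\subsection{Problem description}

\paragraph{General framework.}

This article deals with the control system
\begin{equation}\label{syst}
\begin{dcases}
\pt{y}(t,x)+\Lambda(x)\px{y}(t,x)=M(x)y(t,x), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0), \\
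y(0,x)=y^0(x),
\end{dcases}
\quad (t,x)\in(0,T)\times(0,1).
\end{equation}
The state $y=(y_-,y_+)$ takes values in $\R^m\times\R^p$, with $m,p\geq1$ and $n=m+p$, and $u$ is the control.
The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous and satisfies
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_n \quad\text{on } [0,1].
\end{equation}
We call $M\in L^\infty(0,1)^{n\times n}$ the internal coupling matrix and $Q\in\R^{p\times m}$ the boundary coupling matrix.
These assumptions are in force throughout.

Solutions are understood along the characteristics.
Each pair $(y^0,u)\in L^2(0,1)^n\times L^2(0,T)^m$ produces exactly one solution, which lies in $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$ and depends continuously on the data (see \cite[Theorem 2.2]{HO22}).

\paragraph{Control problems.}

\begin{definition}
For $T>0$, let $Z_T$ be the space of all $y^0\in L^2(0,1)^n$ for which some control $u\in L^2(0,T)^m$ gives $y(T,\cdot)=0$.
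System \eqref{syst} is null controllable, or \NC, in time $T$ when $Z_T=L^2(0,1)^n$.
The infimum of these times is called the minimal control time and is denoted by $\Tinf$.
\end{definition}

The space $Z_T$ increases with $T$.
To know all the control times we must therefore compute $\Tinf$ and decide what happens at $T=\Tinf$.
For an interval $I\subset(0,1)$, we set
$$
\phi_k(x)=\int_0^x\frac{dx'}{\lambda_k(x')},\qquad
T_k^I=\int_I\frac{dx}{\abs{\lambda_k(x)}},\qquad T_k=T_k^{(0,1)}.
$$
Note that $\phi_k$ is decreasing for $k\leq m$.
By \eqref{speeds}, we have $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_n$, and the derivative of $\phi_k-\phi_l$ never vanishes when $k\neq l$.

\subsection{Literature}

Russell \cite{Rus78} proved that $\Tinf\leq T_m+T_{m+1}$, and Weck \cite{Wec82} computed $\Tinf$ for $M=0$.
Later results are best stated with the canonical form of \cite{HO22}.
This is the unique matrix $Q^c=LQU$, with $L$ lower and $U$ upper triangular and invertible, whose nonzero entries are equal to $1$ and lie in distinct rows and columns.
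Let $\rho_0\in\ens{0,\ldots,p}$ be the largest integer such that the rows $Q_1,\ldots,Q_{\rho_0}$ of $Q$ are linearly independent.
For $k\leq\rho_0$, the $k$-th row of $Q^c$ has a nonzero entry, and we call $c_k$ its column.
We put
$$
\tau^1=\max_{1\leq k\leq\rho_0}\,(T_{m+k}+T_{c_k}),\qquad q=m+\rho_0+1,
$$
a maximum over the empty set being $0$.
The following works are the closest to ours; see \cite{HO26b} for a survey.

\begin{itemize}
\item
Coron and Nguyen \cite{CN19,CN21} lowered Russell's bound when the leading principal minors of $Q$ of order at most $\min\ens{p,m-1}$ are nonzero.
In \cite{CN19} they obtained \NC in the limiting time for the couplings $\gamma M$ with $\gamma$ outside a discrete set, and showed that it can fail otherwise.

\item
Hu and Olive \cite{HO21a} proved that $\Tinf=\max\ens{\tau^1,T_m}$ when $\rank Q=p$.
In \cite{HO22} they found the extreme values of $M\mapsto\Tinf$ for any $Q$.
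The smallest is reached at $M=0$, and the largest is $\max\ens{\tau^1,T_q+T_m}$ if $\rank Q<p$.

\item
For $m=1$, they expressed $\Tinf$ in \cite{HO21b} through the intervals on which the trace of a backstepping kernel vanishes, and through $M$ itself when $n=2$.
A class of constant coefficients with $m=1$ is treated in \cite{HO26a}.
For regular coefficients, the algorithm of \cite{HO25} gives $\Tinf$ whenever it terminates.

\item
Hu, Olive and Xin \cite{HOX26} assumed that $2\leq m\leq p$ and that
\begin{equation}\label{HOX hyp}
\text{the leading principal minor of $Q$ of order $m-1$ is nonzero.}
\end{equation}
For every $M$, they obtained a formula for $\Tinf$ involving times $T_{m+k}^{I_{m+k}}+T_m$.
The intervals $I_{m+k}$ again come from a backstepping kernel, and the authors point out the difficulty of describing them in terms of $\Lambda,M,Q$.
\end{itemize}

Our aim is to improve the last result.
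We give a formula that involves no kernel and that makes sense without \eqref{HOX hyp}.
We prove that it is exact for all $M$ under \eqref{HOX hyp}, and for generic $M$ without this assumption.
In the generic case we also evaluate it in closed form and settle the case $T=\Tinf$.

\subsection{Main results and comments}

In view of \cite{HO21a}, we assume from now on that $\rank Q<p$, so that $q\leq n$.
With $e_1,\ldots,e_m$ the canonical basis of $\R^m$, we define
$$
J=\ens{1,\ldots,m}\setminus\ens{c_1,\ldots,c_{\rho_0}},\quad
V=\Span(e_{c_1},\ldots,e_{c_{\rho_0}}),\quad
E_j=e_j+\Span(e_1,\ldots,e_{j-1}).
$$
For $\sigma>0$, let $Y_\sigma=Y(1)\in\R^{n\times m}$, where $Y$ solves the ordinary differential equation
\begin{equation}\label{ode}
\Lambda(x)Y'(x)=(\sigma\Id_n+M(x))Y(x),\qquad Y(0)=P,\qquad P=\begin{pmatrix}\Id_m\\Q\end{pmatrix}.
\end{equation}
The growth exponent of a vector $\xi\in\R^m$ is
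$$
\theta(\xi)=\limsup_{\sigma\to+\infty}\frac1\sigma\log\bigl(1+\dist(Y_\sigma\xi,Y_\sigma V)\bigr).
$$
The sets $\ens{\theta\leq r}$, $r\geq0$, are linear subspaces, so $\theta$ takes finitely many values.
We can thus define
$$
\tau=\max\ens{T_{m+1},\ \tau^1,\ \tau^2},\qquad
\tau^2=\max_{j\in J}\Bigl(T_j+\min_{\xi\in E_j}\theta(\xi)\Bigr).
$$

Next, for $b=(b_1,\ldots,b_n)\in[0,1]^n$, consider the Banach space
$$
\cM_b=\ens{M\in L^\infty(0,1)^{n\times n}\ \middle|\ m_{kl}=0\text{ a.e. on }(0,b_l)\text{ for all }k\neq l}.
$$
The choice $b=0$ gives all bounded couplings.
A property is called generic if it holds on a dense $G_\delta$ subset.
Writing $P_1,\ldots,P_n$ for the rows of $P$ and $r^+=\max\ens{r,0}$, we set
$$
R_l=\max_{b_l\leq x\leq1}\bigl(\phi_l(x)+T_q-\phi_q(x)\bigr)=
\begin{dcases}
T_q^{(b_l,1)}-T_l^{(0,b_l)} & \text{if } l\leq m,\\
T_l & \text{if } m<l\leq q,\\
T_q^{(b_l,1)}+T_l^{(0,b_l)} & \text{if } l>q,
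\end{dcases}
$$
and
\begin{equation}\label{def taub}
\tau_b=\max\ens{T_{m+1},\ \max_{1\leq j\leq m}(T_j+a_j)},\qquad
a_j=\min_{\xi\in E_j}\ \max\ens{R_l^+\ \middle|\ P_l\xi\neq0}.
\end{equation}
The time $\tau_b$ depends only on $\Lambda$, $Q$ and $b$.
It is found by Gaussian elimination: for $r\geq0$, we have $a_j\leq r$ exactly when some $\xi\in E_j$ is annihilated by all the rows $P_l$ with $R_l>r$.

\begin{theorem}\label{main thm}
Let $Q$ be any matrix with $\rank Q<p$.
\begin{enumerate}[(i)]
\item\label{it bound}
For every $M$, we have $\Tinf\leq\tau$ and the space $Z_\tau$ has finite codimension.
\item\label{it all}
The equality $\Tinf=\tau$ holds for every $M$ if, and only if,
\begin{equation}\label{cond all}
\rho_0\geq m-1\quad\text{or}\quad\tau^1\geq T_q+T_m.
\end{equation}
\item\label{it gen}
Let $b\in[0,1]^n$.
Then $\tau\leq\tau_b$ for every $M\in\cM_b$.
For generic $M\in\cM_b$ we have
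$$\Tinf=\tau=\tau_b,$$
and system \eqref{syst} is \NC in time $T$ if, and only if, $T\geq\tau_b$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption \eqref{HOX hyp} implies $\rho_0\geq m-1$.
Item \ref{it all} thus covers the row rank deficient matrices of \cite{HOX26}, and replaces the intervals $I_{m+k}$ by the single number $\theta(e_m)$.
Item \ref{it gen} removes \eqref{HOX hyp} and the condition $m\leq p$, at the price of genericity.
This price cannot be avoided: when \eqref{cond all} fails, $\Tinf$ is not a function of $\Lambda$, $Q$ and $\theta$ (Remark \ref{rmk swap}).
In that case we do not determine $\Tinf$ for the exceptional couplings, which can be regular.
\end{remark}

\begin{remark}
For $b=0$, item \ref{it gen} shows that the largest value $\max\ens{\tau^1,T_q+T_m}$ found in \cite{HO22} is the value of $\Tinf$ for a generic bounded coupling.
For $b=(1,\ldots,1)$ the couplings are diagonal, and $\tau_b$ is Weck's time.
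Since $\tau_b$ is continuous in $b$, every number between these two is the minimal control time for some $M$.
\end{remark}

When $\rho_0=m-1$, which is the case of \eqref{HOX hyp} where $M$ can matter, we are able to prescribe the support of each entry separately.
Let $\omega=(\omega_{kl})_{k\neq l}$ be a family of open, possibly empty, subsets of $(0,1)$.
Let $\cM_\omega$ be the space of $M\in L^\infty(0,1)^{n\times n}$ such that $m_{kl}=0$ a.e. outside $\omega_{kl}$ for all $k\neq l$.

\begin{definition}
An $\omega$-path is a piecewise constant map $S$ from $[0,1]$ to the subsets of $\ens{1,\ldots,n}$ with $\rho_0+1$ elements, which has finitely many jumps and obeys the following rule: at a jump point $x$, one index $l$ is replaced by one index $k$, and $x\in\omega_{kl}$.
Its length is
$$\cL(S)=\int_0^1\sum_{k\in S(x)}\frac{dx}{\lambda_k(x)}.$$
\end{definition}

\begin{theorem}\label{path thm}
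Assume that $\rho_0=m-1<p$ and write $J=\ens{j}$.
Let $\cL_\omega$ be the supremum of the lengths of the $\omega$-paths such that the rows $P_l$, $l\in S(0)$, are linearly independent.
Then, for every $M\in\cM_\omega$,
$$
\Tinf\leq\max\ens{T_{m+1},\ \tau^1,\ T_j+\Bigl(\cL_\omega-\sum_{k=1}^{m-1}T_{m+k}\Bigr)^+},
$$
and equality holds for generic $M\in\cM_\omega$.
\end{theorem}

For generic couplings with given supports, this is an explicit description of the minimal time of \cite{HOX26} in terms of the data.

\paragraph{Organization of the paper.}
Section \ref{sect back} gathers the known tools.
Section \ref{sect conv} relates the exponent $\theta$ to the control problem and to $\omega$-paths.
The two theorems are proved in Section \ref{sect proof}, and Section \ref{sect ex} contains two examples.

\paragraph{Notations.}
The $i$-th row of a matrix $A$ is $A_i$.
The norm of a coupling is $\|M\|=\max_{k,l}\|m_{kl}\|_{L^\infty}$.
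The letters $c,C$ stand for positive constants that may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$.
Finally,
$$
N=\ens{\xi\in\R^m\ \middle|\ Q_1\xi=\cdots=Q_{\rho_0}\xi=0},\qquad\Sigma=\sum_{k=1}^{\rho_0}T_{m+k}.
$$

\section{Background results}\label{sect back}

\subsection{Consequences of the canonical form}

\begin{lemma}\label{lem alg}
\begin{enumerate}[(a)]
\item There are vectors $\xi^j\in E_j$, $1\leq j\leq m$, such that $\xi^j\in N$ for $j\in J$, and $Q_i\xi^{c_k}=0$ for $i<k\leq\rho_0$.
\item If $k\leq\rho_0$ and $\xi\in E_{c_k}$, then $Q_i\xi\neq0$ for some $i\leq k$.
\item We have $\R^m=N\oplus V$, and $E_j\subset(E_j\cap N)+V$ for $j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi^j$ be the $j$-th column of $U$ divided by its diagonal entry.
Then (a) follows from $QU=L^{-1}Q^c$.
For $\xi\in E_{c_k}$, the $k$-th entry of $LQ\xi=Q^cU^{-1}\xi$ is $(U^{-1}\xi)_{c_k}\neq0$, which gives (b).
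The vectors $\xi^j$, $j\in J$, form a basis of $N$, because $\dim N=m-\rho_0$.
Together with $e_{c_1},\ldots,e_{c_{\rho_0}}$ they form a unit triangular basis of $\R^m$, which gives (c).
\end{proof}

\subsection{General bounds and finite codimension}

From \cite[Theorem 1.11]{HO22} we retain that, for every $M$,
\begin{equation}\label{known bounds}
\max\ens{T_m,\ T_{m+1},\ \tau^1}\leq\Tinf<+\infty.
\end{equation}
The next lemma is a form of the compactness-uniqueness argument used in \cite{CN21,HO22}.

\begin{lemma}\label{lem codim}
If $Z_T$ has finite codimension, then $\Tinf\leq T$.
\end{lemma}

\begin{proof}
Let $T'>T$.
On $[T,T']$ the codimension of $Z_t$ is finite and nonincreasing, so there are $T\leq t<t+\epsilon\leq T'$ with $Z_t=Z_{t+\epsilon}$.
Assume that $Z_{t+k\epsilon}=Z_t$ and let $y^0\in Z_{t+(k+1)\epsilon}$.
At time $\epsilon$, a solution driving $y^0$ to zero is in $Z_{t+k\epsilon}=Z_t$.
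Hence $y^0\in Z_{t+\epsilon}=Z_t$.
By induction $Z_t=Z_{t+k\epsilon}$ for all $k$, and this is the whole space for large $k$ by \eqref{known bounds}.
\end{proof}

\subsection{Equivalent system by the backstepping method}

Let $D(x)$ be the diagonal matrix with entries $\exp(-\int_0^xm_{kk}/\lambda_k)$, and let $M^d$ be the diagonal part of $M$.
The change of unknown $y\mapsto Dy$ preserves $\Lambda$, $Q$ and the control times, and it replaces $M$ by
\begin{equation}\label{gauge}
D(M-M^d)D^{-1}.
\end{equation}
The following result is due to \cite{HDMVK16,HVDMK19}; we use it in the form given in \cite[Section 3]{HO22}.

\begin{theorem}\label{thm back}
There are $G\in L^\infty(0,1)^{n\times m}$ and a bounded matrix kernel $K$ such that the isomorphism
$$f\longmapsto D(x)f(x)-\int_0^xK(x,x')D(x')f(x')\,dx'$$
of $L^2(0,1)^n$, applied at each time, maps the set of all solutions to \eqref{syst} onto the set of all solutions to
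\begin{equation}\label{syst G}
\pt{y}(t,x)+\Lambda(x)\px{y}(t,x)=G(x)y_-(t,0),\qquad y_+(t,0)=Qy_-(t,0).
\end{equation}
In both sets, $T>0$ is fixed and the initial data and the controls $y_-(\cdot,1)$ are arbitrary.
\end{theorem}

\subsection{Convolution and Laplace transform}

Let $\cA$ be the convolution algebra of measures $a\delta+f(s)\,ds$ on $[0,+\infty)$, where $a\in\R$ and $\abs{f(s)}\leq Ce^{Cs}$.
We call $a$ the atom.
A square matrix over $\cA$ with invertible atom is invertible over $\cA$, by the Neumann series.
Convolution by an element without atom is a compact operator on $L^2(0,T)$.

For a measure $\mu$ we write $\hat\mu(\sigma)=\int e^{-\sigma s}\,d\mu(s)$ and $\ell(\mu)=\inf\supp\mu$, with $\ell(0)=+\infty$.
We need two classical facts.

\begin{theorem}\label{thm Tit}
\begin{enumerate}[(a)]
\item If $\mu\in\cA$, $w\in L^1(0,r)$ and $\mu*w=0$ on $(0,r)$, then $w=0$ on $(0,(r-\ell(\mu))^+)$.
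\item If $\mu\in\cA$, or if $\mu$ is a finite real measure with compact support in $\R$, then
$$\limsup_{\sigma\to+\infty}\frac1\sigma\log\abs{\hat\mu(\sigma)}=-\ell(\mu).$$
\end{enumerate}
\end{theorem}

Item (a) is Titchmarsh's theorem \cite{Tit26} if the atom is zero, and follows from invertibility otherwise.
Its use for minimal control times goes back to \cite{HO21b}.
Item (b) is the lemma on bounded moments \cite[Section VI.5]{Yos80}, applied to the second primitive of $\mu$.

\section{Convolution equations and growth exponents}\label{sect conv}

Whenever a time $T$ appears in this section, it satisfies $T\geq\max\ens{T_m,T_{m+1}}$.
We use the space and the restriction operator
$$
X=\prod_{j=1}^mL^2(T-T_j,T),\qquad
\Pi:L^2(0,T)^m\to X,\quad\Pi w=\bigl(w_j|_{(T-T_j,T)}\bigr)_{1\leq j\leq m}.
$$
Elements of $X$ are extended by zero to $(0,T)$.
We identify $y^0_-$ with an element of $X$ through the changes of variable $s=T+\phi_j(x)$.

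\subsection{Reduction of the control problem}

Define row vectors $g_k$ by $g_k(\abs{\phi_k(x)})=G_k(x)$ for $x\in(0,1)$, and $g_k=0$ on $(T_k,+\infty)$.
Let
$$
A_i=Q_i\delta+g_{m+i},\qquad
\cN=\ens{w\in L^2(0,T)^m\ \middle|\ A_i*w=0\text{ on }(0,T_{m+i}),\ 1\leq i\leq p}.
$$

\begin{proposition}\label{prop red}
The space $Z_T$ has finite codimension if, and only if, $\Pi(\cN)$ has finite codimension in $X$.
\end{proposition}

\begin{proof}
By Theorem \ref{thm back} we may work with system \eqref{syst G}.
For a solution $y$, let $v=y_-(\cdot,0)$ and $w(s)=v(T-s)$.
Integration along the characteristics gives
\begin{align}
y_j^0(x)&=(v_j-g_j*v)(-\phi_j(x)), && 1\leq j\leq m,\label{left}\\
y_{m+i}(T,x)&=(A_i*w)(\phi_{m+i}(x)), && 1\leq i\leq p.\label{right}
\end{align}
Conversely, let $v\in L^2(0,T)^m$ satisfy \eqref{left}, and extend it by zero for $t>T$.
For $j\leq m$, put
$$
y_j(t,x)=v_j(t+s)-\int_0^sg_j(s')v(t+s-s')\,ds',\qquad s=-\phi_j(x).
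$$
These functions solve the first $m$ equations of \eqref{syst G}, with $y_-(\cdot,0)=v$, $y_-(0,\cdot)=y_-^0$ and $y_-(T,\cdot)=0$.

In view of \eqref{right}, the state $y^0$ can therefore be driven to zero exactly when \eqref{left} holds for some $w\in\cN$.
As an operator from the Hilbert space $\cN$ to $X$, the right-hand side of \eqref{left} is a compact perturbation of $\Pi$.
A range of finite codimension is closed, and having such a range is stable under compact perturbations \cite[Theorem IV.5.26]{Kat95}.
\end{proof}

\subsection{The exponents as lengths of supports}

By Lemma \ref{lem alg}(c), the matrix $A^0=(A_ke_{c_l})_{1\leq k,l\leq\rho_0}$ has an invertible atom, so it is invertible over $\cA$.
Consequently, for each $\xi\in\R^m$ there is $W_\xi\in\cA^m$ such that
\begin{equation}\label{def W}
W_\xi-\xi\delta\ \text{ is a function with values in }V,\qquad
A_k*W_\xi=(Q_k\xi)\delta\quad\text{for }k\leq\rho_0.
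\end{equation}
This elimination plays the role of the splitting into two subsystems in \cite{HOX26}.
We now show that \eqref{ode} detects the supports of what remains.
A similar link between supports and exponential asymptotics underlies the local Borg--Marchenko theorem \cite{Sim99}.

\begin{proposition}\label{prop theta}
For $\xi\in N$,
\begin{equation}\label{theta supp}
\theta(\xi)=\max_{\rho_0<i\leq p}\bigl(T_{m+i}-\ell(A_i*W_\xi)\bigr)^+.
\end{equation}
For every $\xi\in\R^m$, we have $\theta(\xi)\leq T_q$ and
\begin{equation}\label{theta wedge}
\theta(\xi)=\Bigl(\limsup_{\sigma\to+\infty}\frac1\sigma\log\abs{Y_\sigma e_{c_1}\wedge\cdots\wedge Y_\sigma e_{c_{\rho_0}}\wedge Y_\sigma\xi}-\Sigma\Bigr)^+.
\end{equation}
\end{proposition}

\begin{proof}
Below, $\sigma$ is large and the constants do not depend on it.
\begin{enumerate}
\item
Let $\zeta\in\R^m$.
The function $e^{-\sigma t}Y(x)\zeta$ is a solution to \eqref{syst}.
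Its image by the transformation of Theorem \ref{thm back} is a solution $e^{-\sigma t}z(x)$ to \eqref{syst G}.
Thus $z$ is continuous, $z(0)=P\zeta$ because $K$ is bounded, and $\Lambda z'=\sigma z+G\zeta$.
Solving these scalar equations, we find, uniformly in $x$,
$$
z_j(x)=O(\abs\zeta)\quad(j\leq m),\qquad
z_{m+i}(x)=e^{\sigma\phi_{m+i}(x)}\hat A_i(\sigma)\zeta+O(\abs\zeta).
$$
Let $\nu(\zeta)=\sum_{i=1}^pe^{\sigma T_{m+i}}|\hat A_i(\sigma)\zeta|$.
Gronwall's lemma gives $\|DY\zeta\|_{L^1}\leq C\|z\|_{L^1}$, so that
$$\abs{D(1)Y_\sigma\zeta-z(1)}\leq C\|z\|_{L^1}\leq C\bigl(\sigma^{-1}\nu(\zeta)+\abs\zeta\bigr).$$
It follows that
\begin{equation}\label{comparison}
c\,\nu(\zeta)-C\abs\zeta\leq\abs{Y_\sigma\zeta}\leq C\nu(\zeta)+C\abs\zeta.
\end{equation}

\item
Write $\nu=\nu^0+\nu^1$, where $\nu^0$ contains the terms $i\leq\rho_0$.
Since $\hat A^0(\sigma)$ tends to an invertible matrix and $T_{m+i}>T_q$ for $i\leq\rho_0$, we have
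\begin{equation}\label{small}
\abs\eta+\nu^1(\eta)\leq Ce^{-c\sigma}\nu^0(\eta),\qquad\eta\in V.
\end{equation}
By \eqref{comparison}, $\abs{Y_\sigma\eta}\asymp\nu^0(\eta)$ on $V$.
Comparing volumes, we obtain
$$\abs{Y_\sigma e_{c_1}\wedge\cdots\wedge Y_\sigma e_{c_{\rho_0}}}\asymp e^{\sigma\Sigma}\,|\det\hat A^0(\sigma)|\asymp e^{\sigma\Sigma}.$$
The norm in \eqref{theta wedge} is this volume multiplied by $\dist(Y_\sigma\xi,Y_\sigma V)$.
This proves \eqref{theta wedge}.

\item
Let $\xi\in N$ and $\zeta_\sigma=\hat W_\xi(\sigma)$.
By \eqref{def W}, this vector is bounded, lies in $\xi+V$ and satisfies $\nu^0(\zeta_\sigma)=0$.
For $\eta\in V$ we thus have $\nu(\zeta_\sigma+\eta)\geq\nu^1(\zeta_\sigma)+\nu^0(\eta)-\nu^1(\eta)$.
From \eqref{comparison} and \eqref{small} we get $\abs{Y_\sigma(\zeta_\sigma+\eta)}\geq c\,\nu^1(\zeta_\sigma)-C$.
Taking $\eta=0$ for the reverse inequality, we arrive at
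$$
1+\dist(Y_\sigma\xi,Y_\sigma V)\asymp1+\sum_{i>\rho_0}e^{\sigma T_{m+i}}\bigl|\widehat{A_i*W_\xi}(\sigma)\bigr|.
$$
Theorem \ref{thm Tit}(b) now gives \eqref{theta supp}.
Finally, $\theta(\xi)$ depends only on $\xi$ modulo $V$, so $\theta\leq T_q$ on $N\oplus V=\R^m$.
\qedhere
\end{enumerate}
\end{proof}

\subsection{Expansion along paths}

Let $M\in\cM_\omega$, $\xi\in\R^m$ and $F=Ye_{c_1}\wedge\cdots\wedge Ye_{c_{\rho_0}}\wedge Y\xi$.
The coordinates $F_B$ of $F$ are minors, indexed by the sets $B$ of $\rho_0+1$ rows.
Differentiating them row by row gives the classical compound system
$$
F_B'=\sum_{k\in B}\frac{\sigma+m_{kk}}{\lambda_k}F_B+\sum_{k\in B,\ l\notin B}\pm\frac{m_{kl}}{\lambda_k}F_{(B\setminus\ens k)\cup\ens l},
$$
where the signs depend only on $B,k,l$.
Iterating Duhamel's formula, we get
\begin{equation}\label{dyson}
F_B(1)=\sum_{\kappa\geq0}\ \sum\ \pm F_{S(0)}(0)
\int_{0<x_1<\cdots<x_\kappa<1}e^{\sigma\cL(S)}\,d(S)\prod_{\alpha=1}^\kappa\frac{m_{k_\alpha l_\alpha}(x_\alpha)}{\lambda_{k_\alpha}(x_\alpha)}\,dx_\alpha.
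\end{equation}
The inner sum runs over the sequences of $\kappa$ replacements of $l_\alpha$ by $k_\alpha$ that end at $B$.
The map $S$ performs them at $x_1,\ldots,x_\kappa$, and $d(S)=\exp\int_0^1\sum_{k\in S(x)}m_{kk}/\lambda_k\,dx$.
Only $\omega$-paths contribute.

Taking image measures by $\cL$, we can write
$$F_B(1)=\int e^{\sigma s}\,d\mu_B^M(s),$$
where $\mu_B^M$ is a finite measure with compact support, independent of $\sigma$.
The term of order $\kappa$ has total variation at most $Ce^{C\|M\|}(C\|M\|)^\kappa/\kappa!$, also for complex $M$.
Hence $M\mapsto\mu_B^M$ is continuous, and entire on every line.
By \eqref{theta wedge} and Theorem \ref{thm Tit}(b),
\begin{equation}\label{theta paths}
\theta(\xi)=\Bigl(\max_B\ \sup\supp\mu_B^M-\Sigma\Bigr)^+
\leq\Bigl(\sup_S\cL(S)-\Sigma\Bigr)^+,
\end{equation}
where the last supremum is over the $\omega$-paths with $F_{S(0)}(0)\neq0$.

\subsection{Couplings with one nonzero row}

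We shall test the system with couplings for which everything is explicit.
They are related to the extremal couplings of \cite{HO22}.
Let $\psi_l=\phi_q-\phi_l$, which is increasing when $l\leq m$ or $l>q$.
Take a set $I$ of such indices and, for $l\in I$, a function $\gamma_l\in L^\infty(0,\psi_l(1))$, extended by zero.
Define $M$ by
\begin{equation}\label{one row}
m_{ql}(x)=\lambda_q(x)\psi_l'(x)\gamma_l(\psi_l(x))\quad\text{for }l\in I,\qquad\text{all other entries being }0.
\end{equation}

\begin{lemma}\label{lem row}
For the coupling \eqref{one row}, system \eqref{syst} is \NC in time $T$ if, and only if, $\Pi$ maps onto $X$ the space of all $w\in L^2(0,T)^m$ such that
\begin{equation}\label{row cond}
P_lw=0\ \text{ on }(0,T_l)\ \text{ for every }l>m,\qquad
\sum_{l\in I}\gamma_l*(P_lw)=0\ \text{ on }(0,T_q).
\end{equation}
\end{lemma}

\begin{proof}
Continue the solution after time $T$ with $u=0$, and let $w(s)=y_-(T-s,0)$ for $s<T$.
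The components $y_l$, $l\neq q$, are freely transported.
Hence $y_-(T,\cdot)=0$ means that $w=0$ on $(-\infty,0)$.
As the control varies under this constraint, $w$ describes all the functions with $\Pi w=y_-^0$.

For $l>m$, $l\neq q$, the condition $y_l(T,\cdot)=0$ means that $P_lw=0$ on $(0,T_l)$.
These identities imply the one for $l=q$, since $P_q$ is a combination of $P_{m+1},\ldots,P_{q-1}$.
When all the above conditions hold, $y_q$ is freely transported after time $T$.
It then vanishes at time $T$ exactly when $y_q(T+T_q-s,1)=0$ for $0<s<T_q$.
Integrating along $t=T-s+\phi_q(x)$, we find that this value is
$$
\sum_{l\in I}\int_0^1\psi_l'(x)\gamma_l(\psi_l(x))P_lw(s-\psi_l(x))\,dx=\sum_{l\in I}(\gamma_l*P_lw)(s).
$$
This is the second condition in \eqref{row cond}.
\end{proof}

\section{Proof of the main results}\label{sect proof}

\subsection{Results valid for every coupling}

\begin{proof}[Proof of Theorem \ref{main thm}\ref{it bound}]
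Let $T=\tau$, and note that $T\geq\max\ens{T_m,T_{m+1}}$.
For each $j\leq m$ we choose $W^j\in\cA^m$, with atom in $E_j$, such that
\begin{equation}\label{Wj}
T-T_j+\ell(A_i*W^j)\geq T_{m+i},\qquad1\leq i\leq p.
\end{equation}
\begin{itemize}
\item
If $j=c_k$, we take $W^j=W_{\xi^j}$, with $\xi^j$ from Lemma \ref{lem alg}.
For $i<k$ we have $A_i*W^j=0$.
For $i\geq k$ we have $T-T_j\geq T_{m+k}\geq T_{m+i}$.
\item
If $j\in J$, Lemma \ref{lem alg}(c) shows that the minimum of $\theta$ on $E_j$ is reached at some $\xi\in N$.
We take $W^j=W_\xi$.
Then \eqref{Wj} follows from \eqref{def W} for $i\leq\rho_0$, and from \eqref{theta supp} for $i>\rho_0$.
\end{itemize}
For $f\in X$, the function $w=\sum_jW^j*f_j$ belongs to $\cN$ by \eqref{Wj}.
The map $f\mapsto\Pi w$ is the sum of a unit triangular operator on $X$, which comes from the atoms, and of a compact operator.
Its range has finite codimension, and hence so does $\Pi(\cN)$.
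Proposition \ref{prop red} and Lemma \ref{lem codim} conclude the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm}\ref{it all}]
\begin{enumerate}
\item
Assume \eqref{cond all}.
By \eqref{known bounds}, we only need $\Tinf\geq\tau^2$.
If $\rho_0=m$ or $\tau^1\geq T_q+T_m$, this is clear because $\tau^2\leq\tau^1$.

Let then $\rho_0=m-1$, $J=\ens j$ and $\xi=\xi^j$, and assume that the system is \NC in time $T$.
For $w\in\cN$, the function $w-W_\xi*w_j$ has a zero $j$-th component, so it takes values in $V$.
On $(0,T_q)$ it is annihilated by $A_1,\ldots,A_{\rho_0}$.
Since $A^0$ is invertible, it vanishes on this interval.
Therefore
$$(A_i*W_\xi)*w_j=0\quad\text{on }(0,T_{m+i}),\qquad i>\rho_0.$$
By Theorem \ref{thm Tit}(a) and \eqref{theta supp}, $w_j=0$ on $(0,\theta(\xi))$.
As $\Pi(\cN)$ has finite codimension, we must have $T-T_j\geq\theta(\xi)$.
Thus $T\geq\tau^2$.

\item
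Assume now that \eqref{cond all} fails.
Then $m\in J$, for otherwise $\tau^1>T_q+T_m$, and $J$ contains another index $j<m$.
Consider \eqref{one row} with $I=\ens{j,m}$, $\gamma_j(s)=1$ and $\gamma_m(s)=s$.
Note that $\psi_j(1),\psi_m(1)>T_q$.
That orders of vanishing at $x=0$ influence $\Tinf$ is known from \cite{HO25}.

The $l$-th component of $Y_\sigma\zeta$ is $e^{\sigma\phi_l(1)}P_l\zeta$ for $l\neq q$, and the $q$-th one is
$$e^{\sigma T_q}\bigl(P_q\zeta+\hat\gamma_j(\sigma)\zeta_j+\hat\gamma_m(\sigma)\zeta_m\bigr).$$
Since $P_q$ is a combination of $P_{m+1},\ldots,P_{q-1}$, we have $e^{\sigma T_q}\abs{P_q\zeta}\leq C\abs{Y_\sigma\zeta}$.
Adding an element of $V$ to $\zeta$ changes neither $\zeta_j$ nor $\zeta_m$.
Hence
\begin{equation}\label{dist ex}
\dist(Y_\sigma\xi,Y_\sigma V)\geq ce^{\sigma T_q}\abs{\hat\gamma_j(\sigma)\xi_j+\hat\gamma_m(\sigma)\xi_m}.
\end{equation}
As $\hat\gamma_j\sim\sigma^{-1}$ and $\hat\gamma_m\sim\sigma^{-2}$, we get $\theta=T_q$ on $E_m$.
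So $\tau\geq T_q+T_m$.

\item
We show that the same system is \NC in time
$$T=\max\ens{T_{m+1},\ \tau^1,\ T_q+T_{m-1},\ T_{q+1}+T_m}<T_q+T_m,$$
where $T_{n+1}=0$.
After subtracting a multiple of $\xi^j$ from $\xi^m$, we may assume that the $j$-th entry of $\xi^m$ is zero.
For $f\in X$, let
$$w=\sum_{l<m}\xi^lf_l+\tilde w,\qquad\tilde w=\xi^mf_m-\xi^j(1*f_m).$$
For $l<m$, the function $f_l$ vanishes on $(0,T_q)$, and on $(0,T_{m+k})$ if $l=c_k$.
By Lemma \ref{lem alg}(a), $\xi^lf_l$ satisfies \eqref{row cond}.
So does $\tilde w$: it takes values in $N$, it vanishes on $(0,T_{q+1})$, and on $(0,T_q)$ we have
$$\gamma_j*\tilde w_j+\gamma_m*\tilde w_m=(-1*1+\gamma_m)*f_m=0.$$
The map $f\mapsto\Pi w$ is unit triangular, hence onto.
By Lemma \ref{lem row}, $\Tinf\leq T<\tau$.
\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rmk swap}
In Step 2, take instead $\gamma_j(s)=s$ and $\gamma_m(s)=1$.
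The function $\theta$ does not change: it equals $T_q$ if $(\xi_j,\xi_m)\neq(0,0)$, by \eqref{dist ex}, and otherwise it is the same as for $M=0$.
However, \eqref{row cond} now forces $w_m=-1*w_j$ to be continuous on $(0,T_q)$.
By Lemma \ref{lem row}, $\Tinf\geq T_q+T_m$.
When \eqref{cond all} fails, two couplings with the same supports and the same exponents can thus have different minimal times.
\end{remark}

\subsection{Generic lack of controllability before \texorpdfstring{$\tau_b$}{the critical time}}

The idea is to add to $M$ a small term that oscillates in resonance with waves of high frequency, as in a Bragg grating.
In the limit these waves feel the added term, but not the off-diagonal part of $M$.

\begin{proposition}\label{prop neg}
Let $0<T<\tau_b$.
The couplings $M\in\cM_b$ for which system \eqref{syst} is \NC in time $T$ form a countable union of closed nowhere dense sets.
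\end{proposition}

\begin{proof}
In this proof, couplings, data and controls may be complex.
For an integer $\kappa\geq1$, let $\cE_\kappa$ be the set of bounded couplings for which every $y^0$ is driven to zero in time $T$ by a control with $\|u\|_{L^2}\leq\kappa\|y^0\|_{L^2}$.
By the closed graph theorem, applied to the control of minimal norm, a real coupling gives \NC in time $T$ exactly when it lies in some $\cE_\kappa$.

\begin{enumerate}
\item
\emph{The set $\cE_\kappa$ is sequentially weak-$*$ closed.}
Let $M^\nu\in\cE_\kappa$ converge weak-$*$ to $M$, and fix $y^0$.
The corresponding controls $u^\nu$ and solutions $y^\nu$ are bounded in $L^2$.
Along a subsequence, they converge weakly to some $u$ and $y$.
For $\chi\in C_c^\infty(0,T)$, the equation shows that $x\mapsto\int_0^T\chi(t)y^\nu(t,x)\,dt$ is bounded in $H^1(0,1)^n$.
It therefore converges strongly in $L^2$.
Testing against products $\chi(t)\varphi(x)$, we deduce that $M^\nu y^\nu\rightharpoonup My$ in $L^2$.

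Now regard $M^\nu y^\nu$ as a source term in the system without internal coupling.
The solution of that system and its final state depend linearly and continuously, hence weakly continuously, on the data, the control and the source.
So $y$ solves \eqref{syst} with coupling $M$ and control $u$.
Moreover, $y(T,\cdot)=0$ and $\|u\|_{L^2}\leq\kappa\|y^0\|_{L^2}$.

\item
\emph{The set $\cE_\kappa$ is invariant under modulation.}
For $\nu\in\R$, multiply each $y_k$ by $e^{-\mathrm i\nu(t-\phi_k(x))}$.
This preserves the norms and the boundary condition at $x=0$, and it replaces $m_{kl}$ by $e^{\mathrm i\nu(\phi_k-\phi_l)}m_{kl}$.

\item
By Step 1, $\cE_\kappa\cap\cM_b$ is closed.
Assume, for a contradiction, that it has an interior point $M$ in $\cM_b$.
Let $\tilde M\in\cM_b$ be small, with zero diagonal.
For all $\nu$, the coupling with entries $m_{kl}+2\cos(\nu(\phi_k-\phi_l))\tilde m_{kl}$ is in $\cE_\kappa$.
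By Step 2, so is the coupling with entries
$$e^{\mathrm i\nu(\phi_k-\phi_l)}m_{kl}+\bigl(1+e^{2\mathrm i\nu(\phi_k-\phi_l)}\bigr)\tilde m_{kl}.$$
By the Riemann--Lebesgue lemma, it converges weak-$*$ to $M^d+\tilde M$ as $\nu\to+\infty$.
This limit is thus in $\cE_\kappa$.
We remove $M^d$ by \eqref{gauge}, which turns $\tilde M$ into $D\tilde MD^{-1}$.
We conclude that the system is \NC in time $T$ for every sufficiently small element of $\cM_b$ with zero diagonal.
In particular, $T\geq\max\ens{T_m,T_{m+1}}$.

\item
We build arbitrarily small couplings that contradict this conclusion.
Since $T<\tau_b$, there are $j\leq m$ and $r$ with $0\leq T-T_j<r<a_j$.
Note that $r<T_{m+1}\leq T$.
By \eqref{def taub}, no $\xi\in E_j$ is annihilated by all the $P_l$ with $R_l>r$.
Hence there are real numbers $\alpha_l,\beta_k$ such that
\begin{equation}\label{relation}
\zeta_j=\sum_{l:\,R_l>r}\alpha_lP_l\zeta+\sum_{j<k\leq m}\beta_k\zeta_k,\qquad\zeta\in\R^m.
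\end{equation}
Let $I=\ens{l\ \middle|\ R_l>r\geq\phi_l(1)}$.
This set contains no index $m<l\leq q$, and
$$\psi_l(b_l)=T_q-R_l<T_q-r\leq\psi_l(1),\qquad l\in I.$$
If $I$ is empty, we take the zero coupling.
Otherwise, we let $s_0=\max_{l\in I}\psi_l(b_l)$ and take \eqref{one row} with $\gamma_l=\epsilon\alpha_l\mathbf 1_{(s_0,T_q-r)}$.
This coupling is in $\cM_b$, has zero diagonal, and is small with $\epsilon>0$.

Let $w$ satisfy \eqref{row cond}.
By Theorem \ref{thm Tit}(a), $\sum_{l\in I}\alpha_lP_lw=0$ on $(0,r)$.
The remaining indices $l$ in \eqref{relation} satisfy $l>m$ and $T_l>r$, so $P_lw=0$ on $(0,r)$ for them too.
Therefore $w_j=\sum_{k>j}\beta_kw_k$ on $(T-T_j,r)$.
This interval is contained in $(T-T_k,T)$ for all $j\leq k\leq m$, so we have found a nontrivial constraint on $\Pi w$.
By Lemma \ref{lem row}, the system is not \NC in time $T$.
\qedhere
\end{enumerate}
\end{proof}

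\subsection{Generic controllability in time \texorpdfstring{$\tau_b$}{equal to the critical time}}

Here we exchange the roles of $t$ and $x$, as in the method of Li and Rao (see \cite{Li10}), and we use the analytic Fredholm theorem, as in \cite{CN19}.
The additional point is to make the coupling inactive above one characteristic, by constraints that do not depend on $M$.

\begin{proposition}\label{prop pos}
System \eqref{syst} is \NC in time $\tau_b$ for all $M$ in a dense open subset of $\cM_b$.
\end{proposition}

\begin{proof}
Let $T=\tau_b$.
The map $M\mapsto(M^d,D(M-M^d)D^{-1})$ is a homeomorphism from $\cM_b$ onto the product of its diagonal and zero-diagonal subspaces.
By \eqref{gauge}, it is enough to work in the second subspace.

\begin{enumerate}
\item
\emph{The sideways problem.}
Take $v\in L^2(0,T)^m$, extended by zero, and $y_+^0\in L^2(0,1)^p$.
Define $f_k\in L^2(\R)$ by $f_k=P_kv$ on $(0,T)$, by $f_k(-\phi_k(x))=y_k^0(x)$ if $k>m$, and by zero elsewhere.
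On $\Omega=[0,+\infty)\times[0,1]$, let $y_k^f(t,x)=f_k(t-\phi_k(x))$ and consider
$$
y=y^f+\cV_My,\qquad
(\cV_My)_k(t,x)=\int_0^x\sum_{l\neq k}\frac{m_{kl}(x')}{\lambda_k(x')}\,y_l\bigl(t-\phi_k(x)+\phi_k(x'),x'\bigr)\,dx',
$$
where the integrand is zero at negative times.
We have $\|\cV_M^\kappa\|\leq(C\|M\|)^\kappa/\kappa!$, both on $C^0([0,1];L^2(0,+\infty)^n)$ and on the space $C_b(\Omega)^n$ of bounded continuous functions.

In $\cV_My^f$ we can use $(\phi_k-\phi_l)(x')$ as the variable of integration.
This gives $\sup_\Omega|\cV_My^f|\leq C\|M\|\|f\|_{L^2}$.
Approximating $f$ by continuous functions, we see that $\cV_My^f$ is continuous.
The unique solution $y$ thus satisfies
\begin{equation}\label{series}
y-y^f=\sum_{\kappa\geq1}\cV_M^\kappa y^f\in C_b(\Omega)^n.
\end{equation}
It solves \eqref{syst} with initial state $(y_-(0,\cdot),y_+^0)$ and control $y_-(\cdot,1)$.

\item
\emph{A sufficient condition for $y(T,\cdot)=0$.}
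Let $\Gamma$ be the curve $t=T-T_q+\phi_q(x)$, and let $\Delta$ be the part of $\Omega$ above it.
Let
$$\cH=\ens{v\in L^2(0,T)^m\ \middle|\ P_lv(T-s)=0\text{ for a.e. }0<s<\min\ens{R_l,T_q},\ 1\leq l\leq n}.$$
We claim that $y(T,\cdot)=0$ if $v\in\cH$ and $y_l=0$ on $\Gamma$ for all $m<l<q$.

In $\Delta$, put $z_l=0$ for $m<l<q$ and $z_l=y_l^f$ for the other indices.
For the latter, $\psi_l$ is nondecreasing, $R_l=T_q-\psi_l(b_l)\leq T_q$, and
$$z_l(t,x)=P_lv(T-s),\qquad s=T-t+\phi_l(x)<T_q-\psi_l(x).$$
So $z_l=0$ for $x>b_l$.
Since $M\in\cM_b$, this gives $Mz=0$, and $z$ solves the same equations as $y$ in $\Delta$.

Follow the $l$-th characteristic from a point of $\Delta$, with $x$ decreasing.
It stays in $\Delta$ until it reaches $x=0$ or, only if $m<l<q$, the curve $\Gamma$.
In both cases $y_l=z_l$ at the endpoint.
Gronwall's lemma in $x$, applied to the $L^2$ norm of $y-z$ on the vertical sections of $\Delta$, gives $y=z$ in $\Delta$.

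Finally, let $t>T$.
Then $s<0$ if $l\leq m$, and $s<T_l\leq R_l$ if $l\geq q$.
Hence $z(t,\cdot)=0$, and the claim follows by continuity in time.

\item
\emph{The case $M=0$.}
For $y_+^0=0$, define
$$\cF_M:\cH\to L^2(0,1)^{m+\rho_0},\qquad\cF_Mv=\bigl(y_-(0,\cdot),\ (y_l|_\Gamma)_{m<l<q}\bigr).$$
A nonzero $y_+^0$ adds to these traces a term independent of $v$.
By Step 2, the system is \NC in time $T$ as soon as $\cF_M$ is onto.

Let us show that $\cF_0$ has a bounded right inverse.
Prescribing $\cF_0v$ with $v\in\cH$ amounts to the following conditions on $\zeta=v(T-s)$, for a.e. $s\in(0,T)$:
\begin{enumerate}[(a)]
\item $P_l\zeta=0$ whenever $s<\min\ens{R_l,T_q}$;
\item $P_l\zeta$ is given whenever $m<l<q$ and $T_q<s<T_l$;
\item $\zeta_j$ is given whenever $j\leq m$ and $s>T-T_j$.
\end{enumerate}
Conditions (a) and (b) never occur for the same $s$, and the rows in (b) are independent.
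We can therefore satisfy them.
Both involve only rows with $R_l>s$.

Let $\eta^j\in E_j$ realize the minimum $a_j$ in \eqref{def taub}.
For $j$ as in (c) we have $a_j\leq T-T_j<s$, so all these rows annihilate $\eta^j$.
Adding a combination of such $\eta^j$, we can then satisfy (c) by solving a unit triangular system.
Only finitely many linear systems appear as $s$ varies.
This yields a bounded right inverse $\mathcal G$.

\item
\emph{Conclusion.}
We have $\cF_M\mathcal G=\Id+\mathcal K_M$.
By \eqref{series}, $\mathcal K_M$ is bounded from $L^2$ into $C^0([0,1])^{m+\rho_0}$.
It maps weakly convergent sequences to bounded and pointwise convergent ones, so it is compact on $L^2$.
By \eqref{series} again, $\mathcal K_M$ is continuous in $M$, the map $\gamma\mapsto\mathcal K_{\gamma M}$ is entire, and $\mathcal K_0=0$.

The set of $M$ for which $\Id+\mathcal K_M$ is invertible is therefore open.
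By the analytic Fredholm theorem \cite[Theorem VI.14]{RS80}, for each $M$ it contains $\gamma M$ for all real $\gamma$ outside a discrete set.
Hence it is dense.
\qedhere
\end{enumerate}
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{main thm}\ref{it gen}]
\begin{enumerate}
\item
Let $M\in\cM_b$.
Lemma \ref{lem alg}(b) gives $a_{c_k}\geq T_{m+k}$, so $\tau^1\leq\tau_b$.
To bound $\tau^2$, we apply \eqref{theta paths} with $\omega_{kl}=(b_l,1)$.
If $F_{S(0)}(0)\neq0$, then $S(0)$ contains an index $l$ with $P_l\xi\neq0$.
This index stays in $S(x)$ for $x<b_l$.
The largest of the numbers $1/\lambda_k$ are, in this order, $1/\lambda_{m+1},\ldots,1/\lambda_q$.
Therefore
$$
\sum_{k\in S(x)}\frac1{\lambda_k(x)}-\sum_{k=1}^{\rho_0}\frac1{\lambda_{m+k}(x)}\leq
\begin{cases}
1/\lambda_l(x)&\text{if }x<b_l,\\
1/\lambda_q(x)&\text{if }x>b_l.
\end{cases}
$$
Integrating, we get $\cL(S)-\Sigma\leq R_l$.
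Thus $\theta(\xi)\leq\max\ens{R_l^+\ \middle|\ P_l\xi\neq0}$ for all $\xi$, and $\tau\leq\tau_b$.

\item
Apply Proposition \ref{prop neg} to every rational $T\in(0,\tau_b)$, together with Proposition \ref{prop pos} and Baire's theorem.
For generic $M\in\cM_b$, the system is \NC in time $T$ exactly when $T\geq\tau_b$.
For these couplings, item \ref{it bound} and Step 1 give $\tau_b=\Tinf\leq\tau\leq\tau_b$.
\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{path thm}]
Since $E_j\subset e_j+V$, Theorem \ref{main thm}\ref{it all} gives
$$\Tinf=\max\ens{T_{m+1},\ \tau^1,\ T_j+\theta(e_j)}.$$
For $\xi=e_j$, the number $F_B(0)$ is, up to sign, the determinant of the rows $P_l$, $l\in B$.
The inequality of the theorem thus follows from \eqref{theta paths}.

For the generic equality, by \eqref{theta paths} and Baire's theorem, it suffices to prove that for each rational $r<\cL_\omega$ the closed set
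$$\ens{M\in\cM_\omega\ \middle|\ \mu_B^M=0\text{ on }(r,+\infty)\text{ for every }B}$$
has empty interior.
By analyticity on lines, it suffices to find one $M\in\cM_\omega$ outside this set.

Take an $\omega$-path $S$ with $F_{S(0)}(0)\neq0$ and $\cL(S)>r$, which replaces $l_\alpha$ by $k_\alpha$ at $x_\alpha$ for $1\leq\alpha\leq\kappa$.
Choose disjoint open intervals $I_\alpha\subset\omega_{k_\alpha l_\alpha}$ around the points $x_\alpha$, so small that the length remains greater than $r$ when each jump moves within its interval.
Let $M$ vanish outside these intervals, and let its only nonzero entry on $I_\alpha$ be $m_{k_\alpha l_\alpha}=\epsilon_\alpha$.

In \eqref{dyson} with $B=S(1)$, consider the coefficient of $\epsilon_1\cdots\epsilon_\kappa$.
It comes from the paths that have exactly one jump in each $I_\alpha$ and end at $B$.
All of them pass through the same sets as $S$, so the integrand is nonzero and has a constant sign.
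The corresponding coefficient of $\mu_B^M$ is then a nonzero measure carried by $(r,+\infty)$.
Hence $\mu_B^M$ does not vanish on $(r,+\infty)$ for some choice of $\epsilon_1,\ldots,\epsilon_\kappa$.
\end{proof}

\section{Examples}\label{sect ex}

\begin{example}
Let $m=3$, $p=2$ and
$$Q=\begin{pmatrix}1&0&\alpha\\0&0&0\end{pmatrix}.$$
Here $\rho_0=1$ and $q=5$, and neither \eqref{HOX hyp} nor $m\leq p$ holds.
We have $R_4=T_4$ and $R_l=T_5^{(b_l,1)}-T_l^{(0,b_l)}$ for $l\leq3$.
The minima in \eqref{def taub} are reached at $e_1$, $e_2$ and $e_3-\alpha e_1$.
If $\alpha\neq0$, a generic $M\in\cM_b$ therefore gives \NC in time $T$ exactly when
$$T\geq\max\ens{T_1+T_4,\ T_2+R_2^+,\ T_3+R_3^+,\ T_3+R_1^+}.$$
If $\alpha=0$, the last term has to be removed.
The canonical form of $Q$ is the same in both cases.
Unlike the extreme values found in \cite{HO22}, the time $\tau_b$ thus depends on more than this canonical form.
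\end{example}

\begin{example}
Let $m=p=2$ and $Q=\diag(1,0)$, so that \eqref{HOX hyp} holds.
Formula \eqref{def taub} reads
$$\tau_b=\max\ens{T_1+T_3,\ T_2,\ T_2^{(b_2,1)}+T_4^{(b_2,1)}},$$
in agreement with the example computed in \cite{HOX26}, where $m_{42}$ is the only nonzero entry of the second column.

Assume instead that $m_{42}=0$.
More precisely, let $\omega_{41}$ and $\omega_{32}$ be the only nonempty sets of the family $\omega$, with infima $x_1$ and $x_2$.
The paths in Theorem \ref{path thm} start from $\ens{1,2}$ or $\ens{2,3}$.
A path starting from $\ens{2,3}$ cannot jump, and its length is less than $T_3$.
From $\ens{1,2}$, the best choice is to replace $1$ by $4$ and $2$ by $3$ as early as possible.
For generic $M\in\cM_\omega$, we obtain
$$\Tinf=\max\ens{T_1+T_3,\ T_2+\Bigl(T_4^{(x_1,1)}-T_1^{(0,x_1)}-T_2^{(0,x_2)}-T_3^{(0,x_2)}\Bigr)^+}.$$
\end{example}

\end{document}
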